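# A fourth-power law for transfer learning in tensor Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Gaussian graphical models (GGMs) use the coordinates of the other modes as replicates for the mode of interest, and the transfer learning rates of Ren, Zhen and Wang (2022) count every such coordinate. We determine how far this remains possible when one mode, such as time, is long, has an unknown sparse graph, and is allowed long-range dependence. Suppose that this mode has length $q$ and sparsity $d$, and that all domains together contain $D$ of its fibers. We show that the minimax rate for the graph of interest is obtained by replacing $q$ with
$$\min\{q,\ D^4/(d\log q)^3\}.$$
The bounds match up to constants for $150\le d\le\sqrt D$ and $q$ polynomial in $D$. The known rate therefore extends far beyond its original conditions, but it eventually fails for every estimator. Past that point, auxiliary domains whose graphs of interest are unrelated to the target reduce the minimax error by the fourth power of the ratio of total to target sample size.

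## 1 Introduction

Neural recordings are arrays indexed by location, time and possibly other factors. The object of study is usually the conditional independence graph among locations, while the temporal mode is a nuisance. A separable covariance model turns this nuisance into a resource: once the time points have been decorrelated, each is a new observation of the spatial graph.

The theory of sparse matrix and tensor GGMs confirms this gain when the covariance factors have bounded eigenvalues (Zhou, 2014; Lyu et al., 2020). That assumption excludes even a random walk. Without it, Franks et al. (2026) consider $n$ matrices of size $p_1\times q$ with an unstructured column covariance, and show that each is worth $\min\{q,np_1\}$ columns, up to logarithms. He and Cheng (2026) obtain guarantees for tensors with no eigenvalue assumption when the longest mode is at most a constant multiple of its number of observed fibers. To our knowledge, the value of a longer mode that is sparse but ill conditioned has remained unknown.

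This question is central to transfer learning, because auxiliary domains supply additional fibers. Li, Cai and Li (2023) establish minimax transfer rates for vector-valued GGMs. Ren, Zhen and Wang (2022) extend the upper bounds to tensors whose modes are all well conditioned and of comparable dimension. They call a domain informative when it is close to the target in every mode.

In this paper, we allow one nuisance mode to be long, remove the bound on its largest eigenvalue, and find the minimax rate. There are three conclusions. First, the rate of Ren, Zhen and Wang (2022) is optimal, and it remains attainable until the length of the nuisance mode is about the fourth power of the number of fibers. Second, no estimator can exploit any additional length, although every nodewise regression in that mode can be estimated consistently. Third, domains that are non-informative in their sense can improve the rate by an unbounded factor.

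The proofs draw on several earlier ideas. The upper bound uses Maurey's empirical method (Pisier, 1981) and randomized low-rank approximation (Clarkson and Woodruff, 2009; Halko et al., 2011), the latter for variance reduction as in Meyer et al. (2021). In the lower bound, bias from undetectable weak edges is in the spirit of Ren et al. (2015), and hiding a random selection is a form of soft covering (Wyner, 1975). Linear circuits were encoded in sparse precision matrices by Kelner et al. (2021).

Section 2 sets up the model, Section 3 constructs the estimator, and Section 4 states the matching bounds. Section 5 discusses their limitations. All proofs appear in the Supporting Information.

## 2 Preliminaries

### 2.1 Notations

For a matrix $A$, let $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\max}$ be its spectral, Frobenius, nuclear and entrywise maximum norms, and let $A^+$ be its pseudoinverse. The largest $\ell_r$-norm of a column is $\|A\|_{r,\infty}$. A vector is $d$-sparse if it has at most $d$ nonzero entries. We write $[K]=\{1,\dots,K\}$, and use $\wedge$ and $\vee$ for minimum and maximum. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities declared fixed in Condition 4.

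### 2.2 Tensor GGMs

A tensor has law $\mathrm{TN}(0;\Sigma_1,\dots,\Sigma_M)$ if its vectorization is centered Gaussian with covariance $\Sigma_M\otimes\cdots\otimes\Sigma_1$. For $k=0,\dots,K$, domain $k$ provides $n_k$ tensors of size $p_1\times\cdots\times p_M$ from $\mathrm{TN}(0;\Sigma_1^{(k)},\dots,\Sigma_M^{(k)})$. All tensors are independent, and $\Omega_m^{(k)}=(\Sigma_m^{(k)})^{-1}$.

Domain $0$ is the target, and we drop its superscript. The goal is to estimate $\Omega_1$, and mode $M$ is the long mode. Put
$$n=n_0,\quad N=\sum_{k=1}^Kn_k,\quad p=\prod_{m=1}^Mp_m,\quad q=p_M,\quad w=p/q,\quad D=(N+n)w.$$
Thus $D$ is the total number of observed mode-$M$ fibers.

Following Li, Cai and Li (2023) and Ren, Zhen and Wang (2022), the divergence matrices are $\Delta_m^{(k)}=\Omega_m\Sigma_m^{(k)}-I$. A known and possibly empty set $\mathcal A\subseteq[K]$ lists the domains that resemble the target in mode 1, and $N_{\mathcal A}=\sum_{k\in\mathcal A}n_k$. We fix the scale by $\operatorname{tr}\Sigma_1^{(k)}=p_1$. Unlike a unit Frobenius norm, this normalization is compatible with bounded eigenvalues as $p_1$ grows.

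The rates involve
$$q_*=q\wedge\frac{D^4}{(d\log q)^3},\qquad \nu=\frac{wq_*}{p_1},\qquad \lambda_0=\sqrt{\frac{\log p_1}{n\nu}},\qquad \lambda_{\mathcal A}=\sqrt{\frac{\log p_1}{(N_{\mathcal A}+n)\nu}},$$
where $d$ bounds the column sparsity of each $\Omega_M^{(k)}$.

## 3 Proposed method

Let $X$ be a $p_1\times q$ slice of a target tensor. For every fixed $q\times q$ matrix $B$, the mean of $XBX^\top$ is proportional to $\Sigma_1$. Its accuracy is governed by $(\operatorname{tr}W)^2/\|W\|_F^2$, where $W=\Sigma_M^{1/2}B\Sigma_M^{1/2}$. We first learn a weight matrix $B$ that makes this ratio large. It need not be symmetric or positive semidefinite. Below, $C_2,C_3,C_4$ are sufficiently large constants.

### 3.1 Construction of weights

Take the largest domain, of size $n_\dagger$, whether or not it belongs to $\mathcal A$. From the first half of its sample, form five disjoint folds of $\lfloor n_\dagger/10\rfloor$ tensors. Stack the mode-$M$ fibers of each fold as rows. This gives $Y_1,\dots,Y_5\in\mathbb R^{D_0\times q}$, where $D_0\asymp D$. Put $\kappa=\lfloor D_0/16\rfloor$, and keep only the first $4\kappa$ rows of $Y_4$.

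If $q\le C_2D$, let $Y$ contain the first $q\wedge\lfloor D_0/4\rfloor$ columns of $Y_1$, and let $B$ be $(Y^\top Y)^{-1}$ padded with zeros. Otherwise, proceed in three steps.

*Step 1.* Nodewise regression. For $j\in[q]$, let $\hat b_j$ minimize $\|Y_1b\|_2$ over $d$-sparse vectors whose $j$-th entry is 1. Set $B_1=\sum_j\hat b_j\hat b_j^\top$.

*Step 2.* Sparse correction. Let $\mathcal E$ be the convex hull of the matrices $xx^\top$ for which $x$ is $2d$-sparse and $\|Y_1x\|_2^2\le C_3qd\log q$. Set
$$\hat E\in\arg\min_{E'\in\mathcal E}\|Y_2(B_1-E')Y_3^\top\|_F,\qquad B_2=B_1-\hat E.$$

*Step 3.* Low-rank correction. Set
$$B=B_2-B_2Y_4^\top(Y_5B_2Y_4^\top)^+Y_5B_2.$$

The errors in Step 1 are individually small, but under long-range dependence they can point in common directions. Step 2 uses the $D_0^2$ inner products between two independent folds to remove their effect up to a matrix of low rank. Step 3 removes that matrix.

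### 3.2 Transfer estimation

Let $k^\circ$ be the largest domain in $\{0\}\cup\mathcal A$.

*Step 4.* For $k\in\{0,k^\circ\}$, let $S^{(k)}$ be the sum of $XBX^\top$ over all $p_1\times q$ slices of the tensors in the second half of domain $k$. Set $\hat\Sigma^{(k)}=p_1S^{(k)}/\operatorname{tr}S^{(k)}$.

*Step 5.* Choose a pair $(\hat\Omega_1,\hat\Omega_1^{(k^\circ)})$ that obeys the mode-1 requirements of Conditions 1 and 3 below, together with
$$\|\hat\Omega_1^{-1}-\hat\Sigma^{(0)}\|_{\max}\le C_4\lambda_0,\qquad \|(\hat\Omega_1^{(k^\circ)})^{-1}-\hat\Sigma^{(k^\circ)}\|_{\max}\le C_4\lambda_{\mathcal A}.$$
The two matrices coincide if $k^\circ=0$. If no such pair exists, return the identity.

## 4 Statistical properties

The first three conditions define the parameter space $\mathcal P$, and the fourth concerns the sizes.

**Condition 1.** For all $k$ and all $m<M$, the eigenvalues of $\Sigma_m^{(k)}$ lie in $[1/C_1,C_1]$. Moreover, $\operatorname{tr}\Sigma_1^{(k)}=p_1$, $\|\Omega_1^{(k)}\|_{1,\infty}\le C_1$, and the columns of $\Omega_1$ are $s$-sparse.

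**Condition 2.** For all $k$, the matrix $\Omega_M^{(k)}$ has $d$-sparse columns, diagonal entries at least $1/C_1$, and $\|\Omega_M^{(k)}\|_{1,\infty}\le C_1$.

**Condition 3.** For all $k$, $C_1^{-1}\Sigma_M\preceq\Sigma_M^{(k)}\preceq C_1\Sigma_M$. For $k\in\mathcal A$, $\|\Delta_1^{(k)}\|_{1,\infty}+\|(\Delta_1^{(k)})^\top\|_{1,\infty}\le h$.

**Condition 4.** The numbers $M\ge2$, $K\ge0$, $C_1\ge10$ and $\gamma\ge1$ are fixed, $p_1\to\infty$, and
$$n\ge10,\qquad 2\le q\le D^\gamma,\qquad 150\le d\le\sqrt D,\qquad 2\le s\le\sqrt{p_1},\qquad s\lambda_0\to0.$$

Condition 2 relaxes one inequality in Condition 1 of Ren, Zhen and Wang (2022). The bound on the largest eigenvalue of $\Sigma_M^{(k)}$ is replaced by the same bound on the conditional variances, so random walks are allowed. No irrepresentability condition is imposed. Define
$$\varphi=s\lambda_{\mathcal A}^2+\big(h^2\wedge h\lambda_0\wedge s\lambda_0^2\big),\qquad \beta_*=\lambda_{\mathcal A}+(h\wedge\lambda_0).$$

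### 4.1 Upper bounds

**Lemma 1.** *Under Conditions 1 to 4, with probability tending to 1 uniformly over $\mathcal P$, each $W_k=(\Sigma_M^{(k)})^{1/2}B(\Sigma_M^{(k)})^{1/2}$ satisfies*
$$0<\|W_k\|_F+\sqrt{D\wedge q}\,\|W_k\|\le C\operatorname{tr}(W_k)/\sqrt{q_*}.$$

**Theorem 1.** *Under Conditions 1 to 4, with probability tending to 1 uniformly over $\mathcal P$,*
$$p_1^{-1}\|\hat\Omega_1-\Omega_1\|_F^2\le\|\hat\Omega_1-\Omega_1\|_{2,\infty}^2\le C\varphi,\qquad \|\hat\Omega_1-\Omega_1\|_{\max}\le C\beta_*.$$
*In particular, thresholding at $C\beta_*$ recovers the graph if all nonzero entries of $\Omega_1$ exceed $2C\beta_*$ in magnitude.*

### 4.2 Lower bounds

The next lemma is the main construction. It gives a random sparse nuisance under which $q$ columns carry no more information about the row covariance than about $q_*$ independent ones.

**Lemma 2.** *Under Condition 4, there are a prior $\pi$ on $q\times q$ covariance matrices whose inverses obey Condition 2, and a law $\mathbb Q$ on $\mathbb R^{D\times q}$, with the following property. Let $H$ be a symmetric $D\times D$ matrix with*
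$$\|H\|\le1/2,\qquad q_*\|H\|^2\le D^{5/4},\qquad q_*\|H\|_F^2\le D^{7/4},\tag{1}$$
*and let $\mathbb P_H=\int\mathrm{TN}(0;I+H,\Psi)\,d\pi(\Psi)$. Then, for large $p_1$ and uniformly in $H$, the law $\mathbb P_H$ is within total variation distance $o(1)$ of a law $\mathbb P_H'$ such that*
$$\mathrm{KL}(\mathbb P_H'\,\|\,\mathbb Q)\le Cq_*\|H\|_F^2+1.$$

The exponent has a simple informal explanation. Each coordinate can hide a contribution of variance $d\log q/D$ from about $d$ others. The choice of those coordinates can hide a perturbation of squared Frobenius norm $d\log q$ in the normalized covariance of that contribution, spread over $D^2$ entries. Each entry of the row covariance thus has an unremovable variance of order $(d\log q/D)^2\cdot d\log q/D^2$.

**Theorem 2.** *Under Condition 4, for all sufficiently large $p_1$,*
$$\inf_{\hat\Omega}\sup_{\mathcal P}\ \mathbb P\big(p_1^{-1}\|\hat\Omega-\Omega_1\|_F^2\ge c\varphi\big)\ge1/2.$$
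*Furthermore, every graph estimator fails with probability at least $1/2$ at some point of $\mathcal P$ where all nonzero entries of $\Omega_1$ are at least $c\beta_*$. Both claims hold even if all domains share the same $\Sigma_M$.*

**Remark 1.** If $p_1\asymp\cdots\asymp p_M$, then $q_*=q$ for large $p_1$. For $\mathcal A=[K]$ and $h\le s\lambda_0$, we obtain
$$\varphi=\frac{sp_1\log p_1}{(N+n)p}+\Big(h^2\wedge h\sqrt{\frac{p_1\log p_1}{np}}\Big).$$
This is the order of the bound in Theorem 2 of Ren, Zhen and Wang (2022), which is therefore optimal. This special case is the tensor counterpart of the lower bound of Li, Cai and Li (2023). Our theorems show that the same rate holds for all $q\lesssim D^4/(d\log q)^3$.

**Remark 2.** Let $M=2$, $\mathcal A=\emptyset$ and $q\ge D^4/(d\log q)^3$. The minimax rate is then
$$\frac{s\log p_1\,(d\log q)^3}{n\,(N+n)^4\,p_1^4}.$$
The auxiliary matrices $\Omega_1^{(k)}$ bear no relation to $\Omega_1$. Nevertheless, whenever Condition 4 also holds for the target alone, the auxiliary data reduce the minimax error by the factor $(1+N/n)^4$.

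**Remark 3.** If the largest eigenvalue of $\Sigma_M$ is bounded, then $B=I$ satisfies the conclusion of Lemma 1 with $q$ in place of $q_*$. The rate in Remark 2 becomes $s\log p_1/(nq)$, regardless of $N$. Thus the saturation in $q$ and the fourth-power gain both come from the one inequality that we removed.

## 5 Discussion

A sparse nuisance mode with long-range dependence is worth $\min\{q,D^4/(d\log q)^3\}$ independent coordinates. The threshold is very large when $d$ is small. For recordings of ordinary length, the message is therefore positive: bounded temporal eigenvalues are not needed for the optimal rate.

Our estimator is designed to establish attainability. It uses $s$, $d$, $h$ and $\mathcal A$, and Steps 1 and 5 are nonconvex. We have not optimized the constant 150 or quantified the condition number required in Lemma 2. The range $d>\sqrt D$ also remains open. At $d\log q\asymp D$, our formula reduces to $q\wedge D$, which agrees with the unstructured case of Franks et al. (2026).

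## Supporting Information

Symbols introduced within a section are local to it. We write "w.h.p." for "with probability tending to 1, uniformly in the parameters", and take $p_1$, hence $D\ge p_1$, sufficiently large.

### A. Standard facts

We use Gaussian concentration for Lipschitz functions and the following facts. For the first three, see Vershynin (2018).

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.

**(F2)** If $Z$ is standard Gaussian with at most $D$ rows and $A$ is fixed, then $\|ZA\|_F\le2\sqrt D\|A\|_F$ and $\|ZA\|\le2\sqrt D\|A\|+\|A\|_F$ with probability at least $1-2e^{-D/2}$. This follows from Chevet's inequality and concentration.

**(F3)** For a standard Gaussian vector $z$, we have $|z^\top Az-\operatorname{tr}A|\le C(\sqrt x\|A\|_F+x\|A\|)$ with probability at least $1-2e^{-x}$.

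**(F4)** If $\alpha\ge2$ and $\mathbb E(Y\mid X)=0$, then $\|X+Y\|_{L^\alpha}^2\le\|X\|_{L^\alpha}^2+(\alpha-1)\|Y\|_{L^\alpha}^2$ (Rio, 2009).

### B. Proof of Lemma 1

Let $\tau(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $\kappa$.

**Lemma 3.** *Let $\mathcal U\subset\mathbb R^q$ be a union of at most $q^{2d}$ subspaces of dimension at most $2d$. Let $\mathcal K$ be the convex hull of $\{\pm uu^\top:u\in\mathcal U,\ \|u\|_2\le1\}$. If $Z,Z'$ are independent $D_0\times q$ standard Gaussian matrices, then w.h.p.*
$$\tau(A)\le\frac CD\Big(\|ZAZ'^\top\|_F+\sqrt{d\log q}\Big)\quad\text{for all }A\in\mathcal K.$$

*Proof.* We first show that every fixed $A$ satisfies
$$\mathbb P\big(\|ZAZ'^\top\|_F<cD\,\tau(A)\big)\le2e^{-cD^2}.\tag{2}$$
We may assume $\tau(A)=1$. Truncate the eigenvalues of $A^\top A$ at $1/\kappa$. The resulting trace is at least 1, because either the first $\kappa$ eigenvalues all reach $1/\kappa$ or the remaining ones are unchanged. Hence there is $0\preceq T\preceq A^\top A$ with $\operatorname{tr}T=1$ and $\|T\|\le1/\kappa$.

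Put $S=Z'TZ'^\top$ and $f=\log\det(I+S)$. Integration over $Z$ gives
$$\mathbb E\big[\exp(-\|ZAZ'^\top\|_F^2/2)\mid Z'\big]\le e^{-D_0f/2}.\tag{3}$$
We have $\mathbb E\operatorname{tr}S=D_0$ and $\mathbb E\operatorname{tr}S^2=D_0+D_0(D_0+1)\operatorname{tr}T^2\le CD_0$. The inequality $\log(1+x)\ge\theta x-\theta^2x^2/2$, valid for $x\ge0$ and $\theta\in[0,1]$, then gives $\mathbb Ef\ge cD_0$.

Now $f$ is the sum of the 1-Lipschitz function $\log(1+x^2)$ over the singular values of $Z'T^{1/2}$. It is therefore $\sqrt{D_0/\kappa}$-Lipschitz in $Z'$, so $f\ge cD_0/2$ except with probability $e^{-c'D^2}$. Markov's inequality and (3) prove (2).

Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres of the subspaces, with $|\mathcal V|\le(5q)^{2d}$. The convex hull of each net contains the ball of radius $1/2$ in its subspace. Thus $\mathcal K$ lies in the convex hull of the atoms $4vv'^\top$, where $v,v'\in\mathcal V$.

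Since $d\log q=o(D)$, w.h.p. $\|Zv\|_2\vee\|Z'v\|_2\le2\sqrt{D_0}$ on $\mathcal V$. Every atom then has size at most 17 in the Hilbert norm
$$\big(\|A\|_F^2+D_0^{-2}\|ZAZ'^\top\|_F^2\big)^{1/2}.$$
Sampling $m$ atoms from a convex representation shows that each $A\in\mathcal K$ is within $17/\sqrt m$, in this norm, of an average $A_0$ of $m$ atoms.

There are at most $(5q)^{4dm}$ such averages. Take $m=\lfloor c''D^2/(d\log q)\rfloor$ with $c''$ small. By (2), w.h.p. all of them satisfy $\tau(A_0)\le C\|ZA_0Z'^\top\|_F/D$. The claim follows because $\tau$ is 1-Lipschitz in the Frobenius norm. ∎

We now prove Lemma 1. Let $\Psi=\Theta^{-1}$ be the mode-$M$ covariance of the largest domain. Write $\bar x=\Psi^{1/2}x$ for vectors and $\bar A=\Psi^{1/2}A\Psi^{1/2}$ for matrices. Then $Y_a=\Gamma_a^{1/2}Z_a\Psi^{1/2}$, where the $Z_a$ are independent standard Gaussian matrices and the eigenvalues of $\Gamma_a$ lie in $[c,C]$. By Condition 3,
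$$W_k=T_k\bar BT_k^\top,\quad\text{where the singular values of }T_k\text{ lie in }[1/C_1,C_1].\tag{4}$$

If $q\le C_2D$, then $\bar B$ is positive semidefinite with rank of order $q$. By (F1), its nonzero eigenvalues are w.h.p. of order $1/D$, and the lemma follows from (4).

Assume henceforth that $q>C_2D$. Put $\eta=d\log q/D=o(1)$ and $\rho=q/\sqrt{q_*}$. All bounds below hold w.h.p., with constants that do not depend on $C_2$.

*Step 1.* By (F1) and a union bound over supports,
$$\|Y_1x\|_2^2\ge cD\|\bar x\|_2^2\quad\text{for all $2d$-sparse }x.\tag{5}$$
Let $b_j$ be the $j$-th column of $\Theta$ divided by $\Theta_{jj}$. The error $x_j=\hat b_j-b_j$ is $2d$-sparse and vanishes at $j$. Since $\Psi b_j$ is supported at $j$, we have $\bar x_j\perp\bar b_j$. For the same reason, $Y_1b_j\sim N(0,\Gamma_1/\Theta_{jj})$ is independent of the columns of $Y_1$ other than the $j$-th.

Optimality gives $\|Y_1x_j\|_2^2\le-2\langle Y_1x_j,Y_1b_j\rangle$. So $\|Y_1x_j\|_2$ is at most twice the longest projection of $Y_1b_j$ onto the span of $2d$ other columns. By (F3) and a union bound, $\|Y_1x_j\|_2^2\le C_3d\log q$ for all $j$. Consequently $\|\bar x_j\|_2^2\le C\eta$, and $E=\sum_jx_jx_j^\top$ belongs to $\mathcal E$.

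The Gram matrix of the $\bar b_j$ is $\operatorname{diag}(\Theta)^{-1}\Theta\operatorname{diag}(\Theta)^{-1}$, whose norm is at most $C_1^3$. Therefore
$$P:=\bar B_1-\bar E=\sum_j(\bar b_j\bar b_j^\top+\bar b_j\bar x_j^\top+\bar x_j\bar b_j^\top)\quad\text{satisfies}\quad\|P\|_F\le C\sqrt q.$$
Also $\bar B_1\succeq0$ and $\operatorname{tr}\bar B_1\ge\sum_j1/\Theta_{jj}\ge q/C_1$.

*Step 2.* Put $A=\Psi^{1/2}(E-\hat E)\Psi^{1/2}$, so that $\bar B_2=P+A$. Let $\mathcal U$ be the image under $\Psi^{1/2}$ of the $2d$-sparse vectors. By (5), $\Psi^{1/2}\mathcal E\Psi^{1/2}\subseteq C\eta q\,\mathcal K$. In particular $A\in C\eta q\,\mathcal K$, and
$$\|A\|_*+\|\bar B_1-\bar B_2\|_*\le C\eta q.\tag{6}$$
Optimality of $\hat E$ and two applications of (F2) give
$$\|Z_2AZ_3^\top\|_F\le C\|Z_2PZ_3^\top\|_F\le CD\sqrt q.$$
Lemma 3 now yields
$$\tau(\bar B_2)\le\|P\|_F+\tau(A)\le C\sqrt q+C\eta q\sqrt{d\log q}/D\le C\rho.$$

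*Step 3.* Define $\|\cdot\|_\diamond=\|\cdot\|_F+\sqrt D\|\cdot\|$. Split the singular value decomposition as $\bar B_2=A_1+A_2$, where $A_1$ contains the first $2\kappa$ terms and has right singular vectors $V_1$. Since $\|A_2\|\le\tau(\bar B_2)/\sqrt\kappa$, we have $\|A_2\|_\diamond\le C\rho$.

Let the columns of $Q$ be an orthonormal basis of the range of $\bar B_2Z_4^\top$. Put $G=V_1^\top Z_4^\top$, a $2\kappa\times4\kappa$ standard Gaussian matrix. The columns of
$$\bar B_2Z_4^\top G^+V_1^\top=A_1+A_2Z_4^\top G^+V_1^\top$$
lie in that range. Hence
$$R:=(I-QQ^\top)\bar B_2=(I-QQ^\top)(A_2-A_2Z_4^\top G^+V_1^\top).$$
By (F1), $\|G^+\|\le C/\sqrt D$. By (F2), $\|A_2Z_4^\top\|_\diamond\le3\sqrt D\|A_2\|_\diamond$. Thus $\|R\|_\diamond\le C\rho$.

Put $S=\Gamma_5^{1/2}Z_5$, which is independent of $Q$ and $R$. By (F1), $SQ$ has full column rank and $\|(SQ)^+\|\le C/\sqrt D$. The definition of $B$ gives
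$$\bar B=(I-Q(SQ)^+S)\bar B_2=R-Q(SQ)^+SR.$$
Another use of (F2) shows that $\|\bar B\|_\diamond\le C\rho$.

It remains to bound the trace. The matrix $\bar B_2-\bar B=P+A-\bar B$ has rank at most $D$. The sum of the $D$ largest singular values is a norm, so
$$\|\bar B_2-\bar B\|_*\le\sqrt D\|P\|_F+\|A\|_*+\sqrt D\|\bar B\|_F.$$
Using (6) and $\sqrt D\rho\le\sqrt{Dq}+\eta^{3/2}q$, we obtain $\|\bar B_1-\bar B\|_*\le C(\sqrt{Dq}+\eta q)$. By (4), for sufficiently large $C_2$,
$$\operatorname{tr}W_k\ge q/C_1^3-C(\sqrt{Dq}+\eta q)\ge cq,\qquad \|W_k\|_\diamond\le Cq/\sqrt{q_*}.\qquad∎$$

### C. Proof of Theorem 1

Condition on a matrix $B$ that satisfies Lemma 1. It is independent of the data used in Step 4. Let $k\in\{0,k^\circ\}$, and let $\Phi$ be the Kronecker product of the middle factors of domain $k$ with an identity indexed by the tensors used. The eigenvalues of $\Phi$ lie in $[c,C]$, and its dimension is of order $n_kw/p_1$.

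Let $a_i$ be the $i$-th column of $(\Sigma_1^{(k)})^{1/2}$. The entry $S_{ij}^{(k)}$ is a standard Gaussian quadratic form with matrix $W_k\otimes\Phi\otimes a_ia_j^\top$. By (F3), w.h.p.
$$\Big\|\frac{S^{(k)}}{\operatorname{tr}W_k\operatorname{tr}\Phi}-\Sigma_1^{(k)}\Big\|_{\max}\lesssim\sqrt{\frac{\log p_1}{n_k\nu}}\left(1+\sqrt{\frac{p_1\log p_1}{n_kw(D\wedge q)}}\right).$$
The last square root is bounded, because $D\ge p_1$, $n_k\ge n$ and $\lambda_0\to0$. Trace normalization preserves the order of the error. Since $n_{k^\circ}\asymp N_{\mathcal A}+n$, the true pair is feasible in Step 5.

Let $U$ and $U^\circ$ be the errors of the two chosen precision matrices. The identity $\hat\Omega-\Omega=\hat\Omega(\Omega^{-1}-\hat\Omega^{-1})\Omega$ gives $\|U\|_{\max}\lesssim\lambda_0$ and $\|U^\circ\|_{\max}\lesssim\lambda_{\mathcal A}$. Applying $\Omega_1-\Omega_1^{(k^\circ)}=\Delta_1^{(k^\circ)}\Omega_1^{(k^\circ)}$ to both the true and the chosen pair gives $\|U-U^\circ\|_{1,\infty}\le2C_1h$. These bounds imply $\|U\|_{\max}\lesssim\beta_*$.

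Each column of $U$ is $2s$-sparse. Its entries of magnitude at most $2\|U^\circ\|_{\max}$ contribute $O(s\lambda_{\mathcal A}^2)$ to its squared norm. The other entries satisfy $|U_{ij}|\le2|U_{ij}-U_{ij}^\circ|$, so their $\ell_1$-norm is $O(h)$. They therefore contribute $O(h^2\wedge h\lambda_0\wedge s\lambda_0^2)$. ∎

### D. Proof of Lemma 2

We need two moment bounds.

**Lemma 4.** *Let $\zeta_\Lambda$ be the density of $N(0,I+\Lambda)$ with respect to $N(0,I)$, and let $\alpha\ge3$. Suppose that $\Lambda$ and $\Lambda'$ have spectral norm at most $1/(2\alpha)$ and squared Frobenius norm at most $b$. Then, under $N(0,I)$,*
$$\|\zeta_\Lambda\|_{L^\alpha}^2\le e^{\alpha b},\qquad \|\zeta_\Lambda-\zeta_{\Lambda'}\|_{L^2}^2\le Ce^{\alpha b}\|\Lambda-\Lambda'\|_F^2.$$

*Proof.* A Gaussian integral gives
$$\mathbb E\zeta_\Lambda^\alpha=\det(I+\Lambda)^{-(\alpha-1)/2}\det(I-(\alpha-1)\Lambda)^{-1/2}.$$
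Apply $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The linear terms cancel, and the first bound follows.

Along the segment from $\Lambda$ to $\Lambda'$, the derivative of $\zeta$ is $\zeta S$, where $S$ is the score. Under the law with density $\zeta$, the score is a centered Gaussian quadratic form with fourth moment at most $C\|\Lambda-\Lambda'\|_F^4$. Now use $\mathbb E\zeta^2S^2\le(\mathbb E\zeta^3)^{1/2}(\mathbb E\zeta S^4)^{1/2}$ and integrate along the segment. ∎

**Lemma 5.** *Let $g_{l,j}$, $l\in[m]$, $j\in[r]$, be i.i.d. and independent of $u$. For $J\in[r]^m$, put $\mathbf g_J=(g_{l,J_l})_{l\le m}$. Given a function $f(u,g_1,\dots,g_m)$, let $\mathbb Uf=r^{-m}\sum_Jf(u,\mathbf g_J)$. For $T\subseteq[m]$, let $f_T$ be obtained by integrating out the $g_l$ with $l\notin T$. Then, for $\alpha\ge2$,*
$$\|\mathbb Uf-f_\emptyset\|_{L^\alpha}^2\le\sum_{T\ne\emptyset}(4\alpha/r)^{|T|}\|f_T\|_{L^\alpha}^2.$$

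*Proof.* Let $F=\mathbb Uf-f_\emptyset$, and let $\mathbb E_i$ integrate out the variable with index $i=(l,j)$. Applying (F4) to one variable after another gives
$$\|F\|_{L^\alpha}^2\le\sum_S\alpha^{|S|}\|F_S\|_{L^\alpha}^2,\qquad F_S=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,F.$$
The component $F_S$ vanishes unless $S$ consists of exactly one index $(l,j)$ for each $l$ in a nonempty set $T$. There are $r^{|T|}$ such sets $S$, and each satisfies $\|F_S\|_{L^\alpha}\le(2/r)^{|T|}\|f_T\|_{L^\alpha}$. ∎

We turn to Lemma 2. If $q_*=q$, take $\Psi=I$, $\mathbb P_H'=\mathbb P_H$ and $\mathbb Q=\mathbb P_0$. The Gaussian formula for the divergence proves the claim.

Assume now that $q_*<q$, so that $\log q\asymp\ell:=\log D$. Set
$$\alpha=\lceil24\gamma\rceil,\qquad a=\frac1{320\alpha},\qquad t=\Big\lfloor\frac d{150}\Big\rfloor,\qquad R=4D,$$
$$r=\Big\lfloor\frac{q-R}{6tR}\Big\rfloor,\qquad \epsilon^2=\frac{at\ell}D,\qquad v^2=\frac{at\ell}{R^2}.$$
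Since $q\gtrsim D^4/(t\ell)^3$ and $t\le\sqrt D$,
$$r\gtrsim D/\ell^3,\qquad 2tr\ge R,\qquad q\le7tRr,\qquad \epsilon^4v^2\asymp1/q_*.\tag{7}$$

We first construct a two-layer Gaussian model that hides $H$, and then realize it with a sparse precision matrix.

*Step 1. The two-layer model.* Draw $2t$ pools of $r$ independent vectors $g_{l,j}\sim N(0,I_R)$. Independently, draw an $R\times R$ matrix $G$ with i.i.d. $N(0,v^2)$ entries. Call $G$ *regular* if $\|G\|_F^2\le4at\ell$ and $\|G\|\le1/\ell$.

For regular $G$, let $\mu_G$ be the centered Gaussian law of $\mathbf g=(g_1,\dots,g_{2t})$ in which each $g_l$ has covariance $I_R$, distinct vectors in the same half are uncorrelated, and
$$\mathbb Eg_lg_{l'}^\top=G/t\qquad\text{for }l\le t<l'.$$
Let $\omega=d\mu_G/d\mu_0$. Draw $J_1,\dots,J_{q-R}\in[r]^{2t}$ independently, with probabilities proportional to $\omega(\mathbf g_J)$. If $G$ is not regular, draw them uniformly. None of these choices involves $H$.

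Let $\xi_1,\dots,\xi_R,z_1,\dots,z_{q-R}$ be independent $N(0,I_D+H)$ vectors, independent of the above. Put $\Xi=R^{-1/2}(\xi_1,\dots,\xi_R)$ and $y(\mathbf g)=t^{-1/2}\sum_{l=1}^{2t}g_l$. The observed columns are $\xi_1,\dots,\xi_R$ and
$$u_i=z_i+\epsilon\,\Xi\,y(\mathbf g_{J_i}),\qquad i\le q-R.\tag{8}$$

*Step 2. Absorbing $H$ into $G$.* Call $\Xi$ regular if its $D$ singular values lie in $[1/4,2]$. By (F1), this holds w.h.p. For regular $\Xi$, put
$$\delta=(2\epsilon^2)^{-1}\Xi^+H(\Xi^+)^\top,$$
and otherwise put $\delta=0$. Let $G'=G+\delta$. By (7),
$$\|\delta\|_F^2\le Cv^2q_*\|H\|_F^2,\qquad \|\delta\|^2\le Cv^2q_*\|H\|^2.\tag{9}$$
By (1), these quantities are $o(t\ell)$ and $o(\ell^{-2})$, respectively. Also, w.h.p. $\|G\|_F^2\le2at\ell$ and $\|G\|\le3v\sqrt R=o(1/\ell)$. Hence $G$ and $G'$ are both regular w.h.p.

Fix regular $\Xi,G,G'$ until the end of Step 3. The choice of $\delta$ gives the key identity
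$$V:=I+H+\epsilon^2\Xi(2I+G+G^\top)\Xi^\top=I+\epsilon^2\Xi(2I+G'+G'^\top)\Xi^\top\succeq I.$$
If $\mathbf g\sim\mu_G$ and $z\sim N(0,I+H)$ are independent, then $u=z+\epsilon\Xi y(\mathbf g)$ has law $N(0,V)$, with density denoted by $\phi_V$. Let $\zeta(u,\mathbf g)$ be the joint density of $(u,\mathbf g)$ with respect to $N(0,V)\otimes\mu_0$. Define $\zeta'$ in the same way, with $(0,G')$ in place of $(H,G)$. The identity shows that $\zeta_\emptyset=\zeta'_\emptyset=1$.

Given the pools, the columns (8) are i.i.d. with density
$$f=\phi_V\,\mathbb U\zeta/\mathbb U\omega.$$

*Step 3. Averages over the pools.* For $T\subseteq[2t]$, let $T_+$ and $T_-$ be its parts in the two halves. The function $\zeta_T$ is a likelihood ratio as in Lemma 4 for the vector $(V^{-1/2}u,(g_l)_{l\in T})$. Call its matrix $\Lambda_T$, and define $\Lambda_T'$ likewise. Up to transposition, the nonzero blocks of $\Lambda_T$ are
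$$\epsilon t^{-1/2}V^{-1/2}\Xi(I+G^\top)\ \ (l\in T_+),\qquad \epsilon t^{-1/2}V^{-1/2}\Xi(I+G)\ \ (l\in T_-),$$
and $G/t$ for each pair in $T_+\times T_-$. It follows that
$$\|\Lambda_T\|\le6\epsilon+1/\ell=o(1),\qquad \|\Lambda_T\|_F^2\le40a|T|\ell,$$
with the same bounds for $\Lambda_T'$, and that
$$\|\Lambda_T-\Lambda_T'\|_F^2\le\big(8\epsilon^2|T|/t+2|T_+||T_-|/t^2\big)\|\delta\|_F^2.$$

The factor $e^{\alpha b}$ in Lemma 4 is thus $D^{|T|/8}$. Put $\theta=4\alpha D^{1/8}/r$, so that $t\theta\lesssim D^{-3/8}\ell^3$. With $u\sim N(0,V)$ independent of the pools, Lemmas 4 and 5 give
$$\|\mathbb U\zeta'-1\|_{L^\alpha}^2\le(1+\theta)^{2t}-1\le D^{-1/4}.$$
Markov's inequality yields
$$\mathbb P(|\mathbb U\zeta'-1|>1/2)\le2^\alpha D^{-3\gamma}\le q^{-2}.\tag{10}$$
Applying Lemma 5 in $L^2$ to $\zeta-\zeta'$ gives
$$\mathbb E(\mathbb U\zeta-\mathbb U\zeta')^2\lesssim\|\delta\|_F^2\sum_T\theta^{|T|}\Big(\frac{\epsilon^2|T|}t+\frac{|T_+||T_-|}{t^2}\Big)\lesssim(\epsilon^2\theta+\theta^2)\|\delta\|_F^2.$$
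By (7), $q\theta\lesssim tD^{9/8}$, so $q(\epsilon^2\theta+\theta^2)\lesssim D^{9/8}\ell$. Since $v^{-2}\ge D^{3/2}/\ell$, we conclude that
$$q\,\mathbb E(\mathbb U\zeta-\mathbb U\zeta')^2\le\|\delta\|_F^2/v^2.\tag{11}$$

Call the pools *balanced* if, for every $(l,j)$, the average of $\omega(\mathbf g_J)$ over tuples with $J_l=j$ lies in $[1/2,3/2]$. Apply Lemma 5 to $\omega$, with $g_{l,j}$ in the role of $u$ and with the other $2t-1$ pools. The marginal law of $g_l$ under $\mu_G$ is standard, so $\omega_\emptyset=1$. For nonempty $T$, the relevant squared Frobenius norm is at most $8a(|T|+1)\ell\le40a|T|\ell$. The bound (10) therefore holds for each of these $2tr\le q$ averages, and the pools are balanced w.h.p.

For balanced pools, $\mathbb U\omega\ge1/2$, and each $J_i$ selects a given pool vector with probability at most $3/r$. By the Chernoff bound and (7), w.h.p.
$$\text{every pool vector is selected at most }6q/r\le42tR\text{ times}.\tag{12}$$

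*Step 4. The divergence.* We define two laws for the pools, $\Xi$, $G'$ and $(u_i)$.

Under $\tilde{\mathbb Q}$, the first three have their joint law for $H=0$. Given them, the $u_i$ are i.i.d. with density
$$f'\propto\phi_V\cdot(\mathbb U\zeta'\vee\tfrac12)$$
if $\Xi$ and $G'$ are regular, and are standard normal otherwise. Both $V$ and $\zeta'$ are determined by $(\Xi,G')$, so $\tilde{\mathbb Q}$ does not depend on $H$.

The law $\tilde{\mathbb P}_H$ is that of the two-layer model, with one change. Outside the event that $\Xi,G,G'$ are regular and the pools are balanced, draw the $u_i$ from their conditional law under $\tilde{\mathbb Q}$. This changes the model by $o(1)$ in total variation.

If $f_1$ and $f_2$ are positive integrable functions with masses $m_1$ and $m_2$, then
$$m_1\mathrm{KL}\Big(\frac{f_1}{m_1}\Big\|\frac{f_2}{m_2}\Big)\le\int\Big(f_1\log\frac{f_1}{f_2}-f_1+f_2\Big)\le\int\frac{(f_1-f_2)^2}{f_2}.$$
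On the event just described, this gives
$$\mathrm{KL}(f\|f')\le8\int\phi_V(\mathbb U\zeta-\mathbb U\zeta')^2+2\int\phi_V\mathbf 1\{\mathbb U\zeta'<1/2\}.$$
The pools are independent of $(\Xi,G)$. Given $\Xi$, the matrix $G'$ is Gaussian with mean $\delta$ and entrywise variance $v^2$. The chain rule, followed by (10), (11) and (9), yields
$$\mathrm{KL}(\tilde{\mathbb P}_H\|\tilde{\mathbb Q})\le CR\|H\|_F^2+\big(\tfrac12+8\big)\frac{\mathbb E\|\delta\|_F^2}{v^2}+\frac2q\le Cq_*\|H\|_F^2+1.\tag{13}$$

*Step 5. A sparse realization.* Enumerate the pool vectors as $g^1,\dots,g^{2tr}$. Among the coordinates of $x\in\mathbb R^q$, designate $R$ roots $x^{\mathrm c}_{0,i}$. For each $e\le2tr$ and $i\le R$, designate a copy $x^{\mathrm c}_{e,i}$, a partial sum $x^{\mathrm s}_{e,i}$ and an output $x^{\mathrm o}_{e,i}$. This uses $R+6trR\le q$ coordinates. Attach to the copies, partial sums and outputs the linear forms
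$$x^{\mathrm c}_{e,i}-x^{\mathrm c}_{e-1,i},\qquad x^{\mathrm s}_{e,i}-x^{\mathrm s}_{e,i-1}-R^{-1/2}g^e_i\,x^{\mathrm c}_{e,i},\qquad x^{\mathrm o}_{e,i}-x^{\mathrm o}_{e,i-1},$$
where $x^{\mathrm s}_{e,0}=0$ and $x^{\mathrm o}_{e,0}=x^{\mathrm s}_{e,R}$. Attach to each unused coordinate the coordinate itself.

These forms are the rows of a $(q-R)\times q$ matrix $L$, with at most three nonzero entries in each row and column. W.h.p. all $|g_i^e|\le\sqrt R$, in which case $\|L^\top L\|_{1,\infty}\le9$. The diagonal entries of $L^\top L$ are at least 1.

The map $x\mapsto(x^{\mathrm c}_0,Lx)$ is unit triangular. Write its inverse as $(\xi,u)\mapsto A\xi+A'u$, where $A$ and $A'$ depend only on the pools. At $x=A\xi$, every copy $x^{\mathrm c}_{e,i}$ equals $\xi_i$, and every output $x^{\mathrm o}_{e,i}$ equals $R^{-1/2}\xi^\top g^e$.

Define a $(q-R)\times q$ matrix $F$ as follows. Row $i$ has the entry $\epsilon/\sqrt t$ at one output of each of the $2t$ pool vectors selected by $J_i$. Each pool vector has $R$ outputs, so (12) lets us keep at most $42t$ nonzero entries in each column of $F$. By construction,
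$$(FA\xi)_i=\epsilon R^{-1/2}\xi^\top y(\mathbf g_{J_i}).$$

For $i,j\le R$, place the $(i,j)$ entry of $I+A^\top F^\top FA$ at position $(x^{\mathrm c}_{j,i},x^{\mathrm c}_{i,j})$ of an otherwise zero $q\times q$ matrix $\Pi$. This is possible because $2tr\ge R$. The matrix $\Pi$ is symmetric, has at most one nonzero entry per column, and satisfies $A^\top\Pi A=I+A^\top F^\top FA$.

For $\sigma>0$, put
$$\Theta=L^\top L-\sigma(L^\top F+F^\top L)+\sigma^2\Pi.$$
Each column of $\Theta$ has at most $9+126t+6t+1\le d$ nonzero entries. In the coordinates
$$x=\sigma^{-1}A\xi+A'u,\tag{14}$$
we have $Lx=u$. Hence, as $\sigma\to0$,
$$x^\top\Theta x\ \longrightarrow\ \|u\|_2^2-2u^\top FA\xi+\xi^\top A^\top\Pi A\xi=\|\xi\|_2^2+\|u-FA\xi\|_2^2.$$
The limit is positive definite. It is exactly the column precision of the two-layer model (8), given the pools and the $J_i$.

For all sufficiently small $\sigma$, the matrix $\Theta$ is therefore positive definite and obeys Condition 2. Moreover, $\mathrm{TN}(0;I+H,\Theta^{-1})$ is then within total variation distance $1/D$ of the conditional law obtained by applying (14) to each row of the two-layer data. This distance does not depend on $H$, as left multiplication by $(I+H)^{-1/2}$ shows.

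Choose a deterministic $\sigma$ so small that these properties hold w.h.p. Let $\pi$ be the law of $\Theta^{-1}$, with $\Theta=I$ on the exceptional event. Let $\mathbb P_H'$ and $\mathbb Q$ be the images of $\tilde{\mathbb P}_H$ and $\tilde{\mathbb Q}$ under (14). This map uses only the pools and the observed columns, so (13) and the data processing inequality complete the proof. ∎

### E. Proof of Theorem 2

*A packing.* Let $1\le s'<s$ and $p'=\lfloor p_1/2\rfloor$. Let $\mathcal T$ be a maximal family of bipartite graphs on $p'+p'$ vertices, of degree at most $s'$, any two of which differ in at least $p's'/4$ edges.

Draw the union of $s'$ independent uniform perfect matchings, and reveal the first $\lceil p'/2\rceil$ edges of each in turn. For a fixed graph in $\mathcal T$, each revealed edge belongs to that graph or repeats an earlier edge with conditional probability at most $4s'/p'$. For the union to differ from the fixed graph in fewer than $p's'/4$ edges, this must occur for at least half of the revealed edges. That has probability at most $(16s'/p')^{p's'/4}$. Since $s'\le\sqrt{p_1}$, maximality gives
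$$\log|\mathcal T|\ge cp_1s'\log p_1.\tag{15}$$

Identify each graph with its $p_1\times p_1$ adjacency matrix $A$. For $0<\beta\le\lambda_0$, put
$$\Omega_A=c_A(I+\beta A),\qquad c_A=p_1^{-1}\operatorname{tr}(I+\beta A)^{-1}.$$
Since $s'\beta\to0$ and $\operatorname{tr}A=0$, we have $1\le c_A\le1+2s'\beta^2$. Thus $\Omega_A$ meets Condition 1, and
$$\|\Omega_A-I\|_{1,\infty}\le2s'\beta,\qquad \|\Omega_A^{-1}-I\|_F^2\le Cp_1s'\beta^2.$$
Distinct members have distinct graphs and satisfy $p_1^{-1}\|\Omega_A-\Omega_{A'}\|_F^2\ge cs'\beta^2$. All their nonzero entries are at least $\beta$.

*Two families.* Let all middle factors be identities, and let all domains share one $\Sigma_M$ drawn from $\pi$. For a small constant $c_0\le1/8$, consider the following choices.

1. Take $s'=s-1$ and $\beta=c_0\lambda_{\mathcal A}$. The target and the domains in $\mathcal A$ have mode-1 precision $\Omega_A$, and the others have $I$.
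2. If $h>0$, take $s'=(s-1)\wedge\lceil h/\lambda_0\rceil$ and $\beta=c_0(h\wedge\lambda_0)$. The target has mode-1 precision $\Omega_A$, and all auxiliary domains have $I$.

Condition 3 is immediate in the first family. It holds in the second because $4s'\beta\le8c_0h\le h$.

Stack all mode-$M$ fibers as the rows of a $D\times q$ matrix. Its law is $\mathbb P_H$, where $H$ is block diagonal with nonzero blocks $\Omega_A^{-1}-I$. There are $(N_{\mathcal A}+n)w/p_1$ such blocks in the first family and $nw/p_1$ in the second. In both cases $\|H\|\to0$, and
$$q_*\|H\|_F^2\le Cc_0^2p_1s'\log p_1,\qquad q_*\|H\|^2\le C\nu s^2\lambda_0^2\le Cp_1\log p_1.$$
Since $s'\le\sqrt{p_1}$ and $p_1\le D$, condition (1) holds.

For small $c_0$, Lemma 2, (15) and Fano's inequality show that every estimator of $A$ has average error probability at least $2/3$ under the laws $\mathbb P_H'$. Under the laws $\mathbb P_H$, this average is at least $2/3-o(1)$. These laws are mixtures over points of $\mathcal P$, so the error probability is at least $1/2$ at some such point.

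The separation $s'\beta^2$ has order $s\lambda_{\mathcal A}^2$ in the first family and $h^2\wedge h\lambda_0\wedge s\lambda_0^2$ in the second. Choosing the family with the larger separation proves the estimation bound. Choosing the one with the larger $\beta$ proves the graph recovery bound. ∎

## References

Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *Proceedings of STOC*.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Annals of Statistics* 54, 93–119.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53, 217–288.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *Proceedings of FOCS*.

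Li, S., Cai, T. T. and Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association* 118. arXiv:2010.11037.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. and Cheng, G. (2020). Tensor graphical model: non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 42.

Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021). Hutch++: optimal stochastic trace estimation. *Proceedings of SOSA*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Ren, M., Zhen, Y. and Wang, J. (2022). Transfer learning for tensor Gaussian graphical models. arXiv:2211.09391.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* 43, 991–1026.

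Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22, 146–163.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 163–179.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Annals of Statistics* 42, 532–562.
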